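\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nrm}[1]{\left\lVert#1\right\rVert}
\newcommand{\bigO}[1]{\mathcal{O}\!\left(#1\right)}
\newcommand{\bOt}[1]{\widetilde{\mathcal O}\!\left(#1\right)}

\begin{document}

\title{Simplifications in Quantum SDP-Solving}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In 2018 van Apeldoorn and Gily\'en~\cite{vAG} showed that a semidefinite program with $m$ constraints on $n\times n$ matrices can be solved at cost $\bOt{(\sqrt m+\sqrt n\gamma)\alpha\gamma^4}$ in the quantum operator model, which includes sparse inputs, and at cost $\bOt{(\sqrt m+B^{2.5}\gamma^{3.5})B\gamma^4}$ in the quantum state model. The parameter $\gamma$ is the inverse relative precision, and $\alpha$ and $B$ normalize the input. Both bounds come from a general theorem in which the cost of Gibbs-sampling and the cost of searching the constraints are added instead of multiplied.

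We give a simpler proof of that theorem and of both bounds. The Fast Quantum OR Lemma, gentle search and minimum finding are replaced by ordinary Grover search, at a threshold supplied by the pigeonhole principle. One multiplicative weights loop produces both the primal and the dual solution. In the quantum state model we prepare the Gibbs state by acting on the purifying register, so that no spectral projector or spectral gap is needed. This also improves the second bound to $\bOt{(\sqrt m+B^{2}\gamma^{3})B\gamma^4}$.
\end{abstract}

\section{Introduction}

\subsection{Semidefinite programs}

We work in the setting of~\cite{vAG}. Given Hermitian $n\times n$ matrices $C,A_1,\dots,A_m$ of operator norm at most $1$ and a vector $b\in\mathbb R^m$, the primal and dual semidefinite programs (SDPs) are
\begin{align*}
\opt&=\max\big\{\Tr(CX):\ X\succeq0,\ \Tr(A_jX)\le b_j\text{ for }1\le j\le m\big\}\\
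&=\min\Big\{b^\top y:\ y\ge0,\ \textstyle\sum_{j=1}^m y_jA_j\succeq C\Big\}.
\end{align*}
The standing assumptions are that $A_1=I$ and $b_1=R>0$, and that the dual has an optimal solution $y^*$ with $\nrm{y^*}_1\le r$ for a known $r\ge1$. For a target value $g$, put $A_0=-C$ and $b_0=-g$. A vector $y=(y_0,\dots,y_m)$ then defines a partition function and a Gibbs state,
\[
Z_y=\Tr e^{-\sum_{j=0}^m y_jA_j},\qquad \rho_y=e^{-\sum_{j=0}^m y_jA_j}/Z_y .
\]
An \emph{$\eps$-approximate SDP-solver} receives $g$ and performs three tasks.
\begin{enumerate}
\item It tells $\opt\le g-\eps$ apart from $\opt\ge g+\eps$. In between, both answers are allowed.
\item It finds $y\ge0$ with $\sum_{j=1}^my_jA_j\succeq C-\eps I$ and $b^\top y\le g+\eps$, or correctly reports that no feasible dual solution has value at most $g$.
\item It finds $y$ and $z\ge0$ with $\Tr(A_j\,z\rho_y)\le b_j+\eps$ for $0\le j\le m$, or correctly reports that no feasible primal solution has value at least $g$.
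\end{enumerate}
A \emph{primal oracle} performs just the third task.

\paragraph{Notation.} We set $\gamma=6Rr/\eps$ for a solver and $\gamma=6R/\eps$ for a primal oracle, and assume $\gamma\ge1$ and $n\ge2$. The notation $\widetilde{\mathcal O}$ hides factors polylogarithmic in $n,m,\gamma$ and in its own argument. For matrices, $\nrm{\cdot}$ is the operator norm and $\nrm{\cdot}_1$ is the trace norm.

\subsection{Input models \& Subroutines}

An \emph{$\alpha$-encoding} of a matrix $A$ is a unitary $U$ with $(\bra0\otimes I)U(\ket0\otimes I)=A/\alpha$. To \emph{apply} $A/\alpha$ means to run $U$ with fresh ancillas and to accept only if they end in $\ket0$.

The numbers $b_j$ are read from an oracle. The matrices $A_0,\dots,A_m$ are given in one of three ways. All oracles take $j$ in superposition, and may be controlled and inverted.

\paragraph{Sparse matrix model.} Every row of $A_j$ has at most $s$ non-zero entries. Oracles return their positions (in place) and their values.

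\paragraph{Quantum state model.} We have $A_j=\mu_j^+\varrho_j^+-\mu_j^-\varrho_j^-+\mu_j^II$, where $\mu_j^\pm\ge0$ and $\mu_j^++\mu_j^-+|\mu_j^I|\le B$. One oracle returns the coefficients. Another prepares a pure state on $\mathbb C^n$, a flag qubit and $\mathrm{polylog}(n)$ further qubits. Projecting the flag onto $\ket0$ and tracing out everything except $\mathbb C^n$ leaves $\varrho_j^\pm$.

\paragraph{Quantum operator model.} An oracle runs an $\alpha$-encoding of $A_j$ with logarithmically many ancillas. Since $A_1=I$, we always have $s,B,\alpha\ge1$.

\paragraph{Computational cost.} $T_{SDP}(\eps)$ is the cost of a solver that succeeds with probability $2/3$. Our bounds hold both for queries and for elementary operations. As in~\cite{vAG}, the latter are two-qubit gates and accesses to a quantum-read/classical-write RAM (QCRAM), and numbers are kept to polylogarithmically many bits.

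\paragraph{Subroutines.} The general theorem is stated in terms of two subroutines.

\begin{definition}[Gibbs-sampler]
$T_{Gibbs}(K,d,\theta)$ is the cost of preparing a state within $\theta/4$ of $\rho_y$ in trace norm, for a stored vector $y\ge0$ with $\nrm y_1\le K$ and at most $d$ non-zero entries. The sampler may take a random classical seed, and then has to be accurate for only $4/5$ of the seeds.
\end{definition}

\begin{definition}[Trace estimator]
$T^\sigma_{Tr}(\theta)$ is the cost of a unitary that takes $j$ and one copy of a state $\rho$, and writes a random number whose mean is within $\theta/4$ of $\Tr(A_j\rho)$ and whose standard deviation is at most $\sigma$. We take the bound $\sigma$ to be at least $1/\gamma$.
\end{definition}

\subsection{Previous work}

Brand\~ao and Svore~\cite{BS} gave the first quantum SDP-solver, based on the method of Arora and Kale~\cite{AK}. It was improved in~\cite{AGGW}. Both solvers prepare Gibbs states inside a search over the constraints, so their cost scales with $\sqrt{mn}$.

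Brand\~ao et al.~\cite{BKL} and van Apeldoorn and Gily\'en~\cite{vAG} reduced this to $\sqrt m+\sqrt n$. Their tool is the Fast Quantum OR Lemma~\cite{BKL}, a time-efficient form of the OR bound of~\cite{HLM}. That lemma only detects a violated constraint. In~\cite{vAG} it is placed inside Aaronson's gentle binary search~\cite{Aar} to locate one, which gives \emph{Two-Phase Quantum Search}. A second binary search gives minimum finding, which in turn drives the geometric oracle of~\cite{AGGW} for the dual problem. The primal problem has a separate loop, taken from~\cite{LRS,BKL}.

The search task is now often called \emph{threshold search}, and its copy complexity has since been reduced~\cite{BO,BWB,COPW}. For SDP-solving any polylogarithmic number of copies will do, but the search has to run in time $\bOt{\sqrt m}$. To our knowledge those later algorithms do not achieve this. In recent work on classical solvers, Brand\~ao, Dalzell, Gily\'en and Vasconcelos~\cite{BDGV} still take~\cite{vAG} as the quantum benchmark, and explain its additive form by the OR lemma and gentle search.

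\subsection{Our results}

We reprove the general SDP theorem of~\cite{vAG} and its two instantiations, for solvers and for primal oracles. Table~\ref{tab} lists the bounds. The first two are those of~\cite{vAG}, and the third has $B^2\gamma^3$ in place of $B^{2.5}\gamma^{3.5}$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}\hline
Input & $T_{SDP}(\eps)$ & Here & In~\cite{vAG}\\\hline
General & $\bOt{(\sqrt m\,T^\sigma_{Tr}+T_{Gibbs})\gamma^4\sigma^2}$ & Theorem~\ref{thm:main} & Theorem 8\\\hline
Operator (sparse: $\alpha=s$) & $\bOt{(\sqrt m+\sqrt n\gamma)\alpha\gamma^4}$ & Theorem~\ref{thm:op} & Theorem 17\\\hline
Quantum state & $\bOt{(\sqrt m+B^2\gamma^3)B\gamma^4}$ & Theorem~\ref{thm:state} & Theorem 24\\\hline
\end{tabular}
\caption{The bounds proved in this paper.}\label{tab}
\end{table}

The proof is simpler in three places.
\begin{itemize}
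\item \emph{Search.} We run Grover's algorithm and let all its oracle calls share the same copies of the state. Only tests whose acceptance probability is close to the threshold can disturb these copies. Among $\bigO{\log m}$ thresholds there is one where such tests are a hundred times rarer than the marked ones, and there they can be ignored (Lemma~\ref{lem:search}).
\item \emph{One loop.} A run that fails to find a primal solution has found an exactly feasible dual solution (Lemma~\ref{lem:loop}). So we need neither a second framework, nor the geometric oracle, nor minimum finding. The only data structure is a list.
\item \emph{Gibbs-sampling.} For state inputs, \cite{vAG} cuts the spectrum of the Hamiltonian $H$ at a random gap, implements the projectors by phase estimation, inverts a compressed density operator, and searches for the top eigenvalue. We use the approximation $e^H\approx I+(e^{H/2}-I)^2$ and a one-line identity for preparing $H^2$ (Lemma~\ref{lem:state}).
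\end{itemize}
Apart from textbook inequalities, we import only Grover search and the general-purpose circuit constructions listed in Section~\ref{sec:tools}. No result of~\cite{vAG} is used. Our sampler for state inputs has polynomial dependence on its own precision, whereas that of~\cite[Theorem~22]{vAG} has logarithmic dependence. The SDP bound is unaffected, because precision $\Theta(1/\gamma)$ suffices.

\section{An SDP-solving framework}\label{sec:loop}

The loop below is a version of the primal oracle of~\cite{LRS,BKL,vAG}, analysed with the usual matrix multiplicative weights potential~\cite{AK}. Reading an infeasibility certificate off such a loop is also a familiar idea; see~\cite{AHK}. In~\cite{vAG} the matrices get an extra row and column to allow $\Tr X<R$. We keep a classical number $w$ for this purpose, so the subroutines only see the original matrices.

Let $\eta=0.3/\gamma$, let $d$ be the least power of two exceeding $\ln(n+1)/\eta^2$, and let $K=\eta d$. Thus $d=\bigO{\gamma^2\log n}$ and $1\le K=\bigO{\gamma\log n}$.

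\begin{enumerate}
\item Set $y=0\in\mathbb R^{m+1}$ and $w=n$.
\item Do the following for $d$ rounds. Write $u=w/(1+w)$ and $v_j=u\Tr(A_j\rho_y)-b_j/R$.
\begin{enumerate}
\item Find $j\in\{0,\dots,m\}$ with $v_j\ge6\eta$, or establish that $v_j<10\eta$ for all $j$. In the second case output $y$ and $z=Ru$, and stop.
\item Find a number $a$ with $\Tr(A_j\rho_y)-4\eta\le a\le\Tr(A_j\rho_y)$.
\item Replace $y$ by $y+\eta e_j$, and $w$ by $(1-\eta a+\eta^2)w$.
\end{enumerate}
\item Output $\hat y=y+\ln(1+w)e_1$.
\end{enumerate}

\begin{lemma}\label{lem:loop}
If the loop stops in step (a), then $\Tr(A_j\,z\rho_y)<b_j+3R/\gamma$ for $0\le j\le m$. Otherwise $\hat y_0>0$, and $(\hat y_1,\dots,\hat y_m)/\hat y_0$ is a feasible dual solution of value less than $g$.
\end{lemma}
\begin{proof}
The first claim restates $v_j<10\eta$. For the second, the Golden--Thompson inequality $\Tr e^{P+Q}\le\Tr(e^Pe^Q)$ and the bound $e^{-\eta A_j}\preceq(1+\eta^2)I-\eta A_j$ give
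\[
Z_{y+\eta e_j}\le Z_y\Tr(\rho_ye^{-\eta A_j})\le(1-\eta a+\eta^2)Z_y .
\]
So $Z_y\le w$ throughout. Now consider $\Phi=(1+w)\exp\big(\sum_{j=0}^my_jb_j/R\big)$, which starts at $n+1$. Since $ua-b_j/R\ge v_j-4\eta\ge2\eta$, a round multiplies $\Phi$ by
\[
(1-\eta ua+\eta^2u)\,e^{\eta b_j/R}\le e^{\eta^2-\eta(ua-b_j/R)}\le e^{-\eta^2}.
\]
At the end, therefore, $\Phi<1$ and $e^{-\sum_jy_jA_j}\preceq Z_yI\preceq(1+w)I$. As $A_1=I$ and $b_1=R$, these two facts say that
\[
\sum_{j=0}^m\hat y_jb_j=R\ln\Phi<0\qquad\text{and}\qquad\sum_{j=0}^m\hat y_jA_j\succeq0 .
\]
If $\hat y_0$ were zero, adding $(\hat y_1,\dots,\hat y_m)$ to $y^*$ would improve an optimal dual solution. Hence $\hat y_0>0$, and dividing by it proves the claim.
\end{proof}

\begin{corollary}\label{cor:loop}
One run with $\gamma\ge6R/\eps$ is a primal oracle. Two runs with $\gamma=6Rr/\eps$ form an $\eps$-approximate SDP-solver.
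\end{corollary}
\begin{proof}
The first statement follows from Lemma~\ref{lem:loop} and weak duality. It takes care of the third task. For the other two, run the loop with target $g+\eps$. If it reaches step 3, we have a feasible dual solution of value less than $g+\eps$, and we may answer ``$\opt\le g-\eps$''. If it stops with $X=z\rho_y$, then
\[
g+\eps-\frac{\eps}{2r}<\Tr(CX)\le\sum_{j=1}^my_j^*\Tr(A_jX)\le\opt+\frac\eps2 .
\]
So $\opt>g$. No feasible dual solution has value at most $g$, and we may answer ``$\opt\ge g+\eps$''.
\end{proof}

\section{Simplifications}

\subsection{Two-Phase Search without the OR Lemma}

A \emph{test} is a unitary, acting on an input state and clean ancillas, with a designated qubit that signals acceptance. The next lemma is the core of the paper. The Grover iterate in its proof also underlies the Fast Quantum OR Lemma, where one has to study its spectrum. We only compare it with the textbook iterate, by the hybrid argument of~\cite{BBBV}. The threshold is chosen in the way a radius is chosen in ball-growing arguments for graphs~\cite{Awe}.

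\begin{lemma}[Two-Phase Search]\label{lem:search}
Let $U=\sum_{j=1}^m\ket j\bra j\otimes U_j$, where $m\ge2$ and the test $U_j$ accepts the state $\omega$ with probability $p_j$. Let $0<\nu<1/2$. There is an algorithm that, with probability at least $1-\nu$, either outputs a $j$ with $p_j>1/3$ or correctly reports that $p_j<2/3$ for all $j$. It uses $\bigO{\log^3(m)\log(m/\nu)\log(1/\nu)}$ copies of $\omega$, and $\sqrt m\,\mathrm{polylog}(m/\nu)$ gates and calls to $U$ and $U^\dagger$.
\end{lemma}
\begin{proof}
Add tests that never accept until they make up at least half of the list and $m$ is a power of two. Put $c=1.01$, $L=\lceil\log_cm\rceil$ and $\Delta=1/(12L)$. For $0\le\ell\le L$ define
\[
q_\ell=\tfrac23-2\ell\Delta\ \ge\tfrac12,\qquad M_\ell=\{j:p_j\ge q_\ell\}.
\]
Let $N=\lceil100\ln(2/\nu)\rceil$ and $\xi=\nu/(100mNL)$, and let $k$ be the least integer with $e^{-2k\Delta^2}\le\xi$.

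\medskip\noindent\emph{The algorithm.} A trial at level $\ell$ takes $k$ fresh copies of $\omega$. Let $P_j$ be the projector for the event that $U_j$ accepts at least $(q_\ell-\Delta)k$ of them. We implement $O=\sum_j\ket j\bra j\otimes(I-2P_j)$ by running the $k$ tests, flipping the sign according to the count, and undoing the tests. With $\ket{\phi_0}=m^{-1/2}\sum_j\ket j$, set
\[
G=\big((2\ket{\phi_0}\bra{\phi_0}-I)\otimes I\big)\,O,\qquad x=\sqrt{c^\ell/m},\qquad t=\lfloor1/(4x)\rfloor .
\]
The trial starts the index register in $\ket{\phi_0}$, runs $G^t$, and measures a candidate $j$.

Make $N$ trials at every level $\ell<L$. Check each candidate on $k$ fresh copies, and output it if at least $5k/12$ of them are accepted. If no candidate passes, report that all $p_j<2/3$. The cost is as stated, because $k=\bigO{L^2\log(m/\nu)}$ and $t\le\sqrt m$.

By Hoeffding's inequality, except with probability $NL\xi\le\nu/2$, every candidate with $p_j\le1/3$ fails its check and every candidate with $p_j\ge1/2$ passes. Also $0.99^N\le\nu/2$. So it suffices to prove the following: if $M_0\ne\emptyset$, then at some level $\ell$ a trial lands in $M_\ell$ with probability at least $0.01$.

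\medskip\noindent\emph{A good level.} We have $|M_0|\ge c^0$ and $|M_L|\le m/2<c^L$. Hence for some $\ell<L$,
\[
c^\ell\le|M_\ell|\le|M_{\ell+1}|<c^{\ell+1}.
\]
Fix this level. The set $J=M_{\ell+1}\setminus M_\ell$ of borderline tests has size less than $c^\ell/100=x^2m/100$.

\medskip\noindent\emph{The ideal run.} Let $\ket\psi$ purify the $k$ copies and their ancillas. Let $O_*$ flip the sign of the indices in $M_\ell$ and do nothing else, and let $G_*$ be $G$ with $O_*$ in place of $O$. Then $G_*^i\ket{\phi_0}\ket\psi=\ket{\phi_i}\ket\psi$, where $\ket{\phi_i}$ is the $i$th state of Grover's algorithm~\cite{Gro,BBHT}. Its component on $M_\ell$ has norm $|\sin((2i+1)\varphi)|$, where $\varphi=\arcsin\sqrt{|M_\ell|/m}$. Since $x\le\varphi\le\min(2x,\pi/4)$, we have $1/4\le(2t+1)\varphi\le2$. After $t$ steps this norm is thus at least $\sin(1/4)>0.24$.

The indices outside $M_\ell$, of which there are at least $m/2$, all have the same amplitude in $\ket{\phi_i}$. So the component of $\ket{\phi_i}$ on $J$ has squared norm at most $2|J|/m\le x^2/50$, for every $i$.

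\medskip\noindent\emph{The real run.} Hoeffding's inequality gives $\nrm{(I-P_j)\ket\psi}^2\le\xi$ for $j\in M_\ell$, and $\nrm{P_j\ket\psi}^2\le\xi$ for $j\notin M_{\ell+1}$. For $j\in J$ we use only $\nrm{P_j}\le1$. Both oracles are block-diagonal in $j$, and $\xi\le x^2/100$, so
\[
\nrm{(O-O_*)\ket{\phi_i}\ket\psi}^2\le4\xi+4x^2/50\le(0.4x)^2 .
\]
In the identity $G^t-G_*^t=\sum_{i<t}G^{t-1-i}(G-G_*)G_*^i$, the difference $G-G_*$ acts only on states of the ideal run. The two final states are therefore within $0.4xt\le0.1$ of each other. The real trial lands in $M_\ell$ with probability at least $(0.24-0.1)^2>0.01$.
\end{proof}

The general theorem follows by using this lemma for step (a).

\begin{theorem}\label{thm:main}
Suppose that changing one entry of the stored vector $y$ costs $\bOt{T_{Gibbs}(K,d,\gamma^{-1})}$. With $\gamma=6Rr/\eps$ we have\footnote{In \cite[Theorem~8]{vAG} the first two arguments of $T_{Gibbs}$ are written as $\gamma$ and $\gamma^2$. This suppresses a factor $\bigO{\log n}$, which the loops there have as well.}
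\[
T_{SDP}(\eps)=\bOt{\big(\sqrt m\,T^\sigma_{Tr}(\gamma^{-1})+T_{Gibbs}(K,d,\gamma^{-1})\big)\gamma^4\sigma^2}.
\]
With $\gamma=6R/\eps$ this is also a bound on the cost of a primal oracle.
\end{theorem}
\begin{proof}
By Corollary~\ref{cor:loop} we only have to implement steps (a) and (b). As in~\cite{vAG}, let $\omega$ be a batch of $\lceil600\sigma^2\gamma^2\rceil$ outputs of the Gibbs-sampler, made with a common random seed. Different batches use independent seeds. Let $\bar X_j$ be the average of the trace estimates for $A_j$ over a batch. For a good seed, its mean is within $0.5/\gamma$ of $\Tr(A_j\rho_y)$. By Chebyshev's inequality it is within $0.1/\gamma$ of that mean with probability at least $5/6$. Hence
\[
\Pr\big[\,|\bar X_j-\Tr(A_j\rho_y)|\le2\eta\,\big]\ge\tfrac45\cdot\tfrac56=\tfrac23 .
\]
Let test $j$ accept when $u\bar X_j-b_j/R\ge8\eta$. Then $v_j\ge10\eta$ implies $p_j\ge2/3$, and $v_j<6\eta$ implies $p_j\le1/3$. So Lemma~\ref{lem:search} performs step (a). For step (b), take the median of $\bigO{\log(1/\nu)}$ fresh values of $\bar X_j$ and subtract $2\eta$.

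With $\nu=1/(40d)$, all steps of both runs succeed with probability at least $0.9$. Each of the $\bOt{\gamma^2}$ rounds uses $\bOt{\sigma^2\gamma^2}$ Gibbs states, $\bOt{\sqrt m\,\sigma^2\gamma^2}$ trace estimates and other operations, and one update of $y$.
\end{proof}

The proof uses the sampler only as a source of independent copies, and asks for at least $\sigma^2\gamma^2$ of them per round. We may therefore read $T_{Gibbs}$ as the average cost per copy within a round.

\subsection{SDP-solving in the quantum operator model}

\subsubsection{Working with encodings}\label{sec:tools}

We use the following standard constructions.
\begin{description}
\item[Sparse matrices~\cite{BCK,GSLW}.] In the sparse model, $\bigO1$ queries and $\bOt1$ gates give an $s$-encoding of $A_j$.
\item[Linear combinations~\cite{BCK,GSLW}.] Suppose we have $\alpha_i$-encodings of matrices $D_i$, controlled on $i$, and can prepare amplitudes proportional to $\sqrt{|c_i|\alpha_i}$. Then one call gives a $\beta$-encoding of $\sum_ic_iD_i$, for any $\beta\ge\sum_i|c_i|\alpha_i$.
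\item[Amplitude amplification~\cite{BBHT,BHMT}.] With $\bigO{1/\sqrt p}$ calls to a circuit and its inverse, we can either obtain its output state conditioned on acceptance, or report failure. If the circuit accepts with probability at least $p$, we succeed with probability $\Omega(1)$.
\item[Smooth functions~\cite{AGGW,LC}.] For $0<\delta\le1$, call $f(x)=\sum_{i\ge0}a_i(1-x)^i$ \emph{$\delta$-smooth} if $\sum_i|a_i|(1+\delta)^i\le4$. If $0\preceq D\preceq I$ and $\alpha\ge1$, then $\bOt{\alpha/\delta}$ calls to an $\alpha$-encoding of $D$ give a $4$-encoding of $f(D)$.
\end{description}
The encodings obtained in this way are approximate, at a cost polylogarithmic in the inverse error, and we treat them as exact. Appendix~\ref{app} justifies this, and checks the smoothness of the four functions we need (Lemma~\ref{lem:smooth}).

We also use an identity of Low and Chuang~\cite{LC}. Write a unit vector on $\mathbb C^n$ and a second register $E$ as $\ket W=\sum_{i,e}W_{ie}\ket i\ket e$. Let $S$ be a diagonal matrix on $E$ with easily computed entries in $\{0,\pm1\}$. Comparing entries shows that
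\begin{equation}\label{eq:swap}
(I\otimes\bra W)(\mathrm{SWAP}\otimes S)(I\otimes\ket W)=WSW^\dagger,
\end{equation}
where $\mathrm{SWAP}$ exchanges the two copies of $\mathbb C^n$. So preparing and unpreparing $\ket W$ gives a $1$-encoding of $WSW^\dagger$. Each $\varrho_j^\pm$ has this form, with $S$ the projector onto flag $\ket0$. A linear combination then gives a $B$-encoding of $A_j$ in the state model. Thus the sparse and state models reduce to the operator model, with $\alpha=s$ and $\alpha=B$, using $\bigO1$ queries and $\bOt1$ gates.

For trace estimation, apply the function $2x-1$ to $D=(I+A_j)/2$. This gives a $4$-encoding of $A_j$. A Hadamard test on it, with outcomes scaled to $\pm4$, has mean $\Tr(A_j\rho)$. Hence
\begin{equation}\label{eq:trace}
T^{\sigma}_{Tr}(\gamma^{-1})=\bOt\alpha\qquad\text{for }\sigma=4 .
\end{equation}

\subsubsection{Gibbs-sampling with a guessed partition function}

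We store $y$ in QCRAM as the list $j_1,j_2,\dots$ of indices chosen so far, padded with blanks to length $d$. Then $\sum_jy_jA_j=\frac Kd\sum_iA_{j_i}$, so a uniform superposition over the list gives an $\alpha K$-encoding of this matrix. Write
\[
H=\kappa I-\sum_{j=0}^my_jA_j,\qquad Z=\Tr e^H,\qquad\text{so that}\quad\rho_y=e^H/Z .
\]
In the operator model we take $\kappa=0$ and $\beta=\alpha K$. The next section uses another shift $\kappa$. All we need below is that $\kappa$ is known, that $|\kappa|,K\le\beta$, and that $H$ has a $\beta$-encoding of cost $\bOt1$.

Since $\nrm{H-\kappa I}\le K$, we have $ne^{\kappa-K}\le Z\le ne^{\kappa+K}$. Call a guess $\hat Z$ \emph{valid} if $Z\le\hat Z\le ne^{\kappa+K}$.

\begin{lemma}\label{lem:exp}
Given a valid guess, we can apply $e^{H/2}/(4\sqrt{\hat Z})$ at cost $\bOt\beta$. If $\hat Z\ge1$, the same holds for $F/(4\sqrt{\hat Z})$, where $F=\int_0^{1/2}e^{tH}\,dt$.
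\end{lemma}
\begin{proof}
Let $\Lambda=\ln n+3\beta\ge|\ln\hat Z|+\beta$. The matrix $D=((\ln\hat Z)I-H)/\Lambda$ has a $1$-encoding, and $D\succeq0$ because $e^H\preceq ZI$. Now $e^{tH}/\sqrt{\hat Z}=\hat Z^{\,t-1/2}e^{-t\Lambda D}$. So $e^{H/2}/\sqrt{\hat Z}$ and $F/\sqrt{\hat Z}$ are $(1/\Lambda)$-smooth functions of $D$, by Lemma~\ref{lem:smooth}(ii).
\end{proof}

An \emph{attempt} for a state $\tilde\rho$ is a procedure that, given any valid guess, returns $\tilde\rho$ or reports failure, and that succeeds with probability $\Omega(1)$ whenever $\hat Z\le2Z$.

\begin{lemma}\label{lem:guess}
Without knowing $Z$, we can obtain $N$ copies of $\tilde\rho$ from $\bigO{(N+K)\log\frac{N+K}\nu}$ attempts, except with probability $\nu$.
\end{lemma}
\begin{proof}
Start with $\hat Z=ne^{\kappa+K}$ and run $N+\lceil3K\rceil$ blocks. A block makes up to $\bigO{\log\frac{N+K}\nu}$ attempts, ends at the first success, and halves $\hat Z$ if there is none. The guess can become invalid only if a whole block fails while $\hat Z<2Z$. By a union bound this has probability at most $\nu$. A guess that stays valid is halved at most $2K/\ln2<3K$ times, and all other blocks yield a copy.
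\end{proof}

In each round we need $N\ge\gamma^2$ copies, while $K=\bOt\gamma$. So Theorem~\ref{thm:main} applies with $T_{Gibbs}$ equal to the cost of an attempt, up to logarithmic factors. Taking $\nu=1/(20d)$ adds at most $0.1$ to the failure probability.

\begin{theorem}\label{thm:op}
In the quantum operator model, $T_{SDP}(\eps)=\bOt{(\sqrt m+\sqrt n\gamma)\alpha\gamma^4}$. This bound holds with $\alpha=s$ in the sparse model, with $\alpha=B$ in the state model, and with $\gamma=6R/\eps$ for a primal oracle.
\end{theorem}
\begin{proof}
We use the usual sampler~\cite{PW,CS,AGGW}. Apply $e^{H/2}/(4\sqrt{\hat Z})$ to one half of a maximally entangled state. The accepted part has reduced state $e^H/(16n\hat Z)$, whose trace is at least $1/(32n)$ if $\hat Z\le2Z$. Amplitude amplification turns this into an attempt for $\rho_y$ of cost $\bOt{\sqrt n\beta}=\bOt{\sqrt n\alpha\gamma}$. Now combine Theorem~\ref{thm:main} with~\eqref{eq:trace}.
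\end{proof}

\subsection{Gibbs-sampling in the quantum state model}

It remains to remove the factor $\sqrt n$ for state inputs. Following~\cite{BKL,vAG}, we get the bulk of $e^H$ from the maximally mixed state and the rest from the input states. What changes is how the second part is prepared.

Let $\beta=BK$ and $\kappa=\sum_jy_j\mu_j^I$; we update $\kappa$ with one query per round. Prepare a state $\ket W$ as follows. Take a uniform superposition over the list and look up the index $j$. Create a label $+$, $-$ or $\bot$, where $\pm$ has amplitude $\sqrt{\mu_j^\pm/B}$ and a blank always gets $\bot$. On label $\pm$, call the oracle for $\varrho_j^\pm$. Let $E$ consist of all registers other than $\mathbb C^n$. Let $S$ be $\mp1$ on the basis states of $E$ with label $\pm$ and flag $0$, and let it be $0$ elsewhere. Then
\[
H=\beta\,WSW^\dagger,\qquad\text{and in particular}\qquad\nrm H_1\le\beta .
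\]
By~\eqref{eq:swap} we have a $\beta$-encoding of $H$. Exchanging the roles of the two registers in~\eqref{eq:swap} also gives a $1$-encoding of $\tau=(W^\dagger W)^\top$, the reduced state of $\ket W$ on $E$. Both cost $\bOt1$.

The key observation is that acting on $E$ alone prepares $H^2$. For $\lambda\ge0$, the operator $\sqrt{\tau+\lambda\beta^{-2}I}\;S$ on $E$ maps $\ket W$ to the vector with coefficient matrix $WS\sqrt{W^\dagger W+\lambda\beta^{-2}I}$. The reduced state of that vector on $\mathbb C^n$ is
\begin{equation}\label{eq:square}
WS\big(W^\dagger W+\lambda\beta^{-2}I\big)SW^\dagger=\frac{H^2+\lambda\varsigma}{\beta^2},\qquad\text{where }\varsigma=WS^2W^\dagger\succeq0,\quad\Tr\varsigma\le1 .
\end{equation}
The only purpose of $\lambda$ is to make the square root smooth.

\begin{lemma}\label{lem:state}
For $0<\theta\le1$ there is an attempt of cost $\bOt{\beta^3+\beta^2/\theta}$ for a state $\tilde\rho$ with $\nrm{\tilde\rho-\rho_y}_1\le\theta$.
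\end{lemma}
\begin{proof}
Let $\xi=\theta/4$. If $n\le2\beta^2/\xi^2$, use the attempt from the proof of Theorem~\ref{thm:op}, which costs $\bOt{\sqrt n\beta}=\bOt{\beta^2/\theta}$. Otherwise $e^H\succeq I+H$ gives
\[
Z\ge n-\beta\ge n/2\ge\beta^2/\xi^2\ge1 .
\]
The matrix $F$ of Lemma~\ref{lem:exp} commutes with $H$ and satisfies $FH=e^{H/2}-I$ and $\nrm F\le\sqrt Z/2$. Thus $e^H=I+2FH+FH^2F$. We drop the middle term, and define for $0\le\lambda\le1$
\[
Y_\lambda=I+F(H^2+\lambda\varsigma)F .
\]
Then
\[
\nrm{Y_\lambda-e^H}_1\le2\nrm F\nrm H_1+\lambda\nrm F^2\le\beta\sqrt Z+\lambda Z/4\le(\xi+\lambda/4)Z .
\]
In particular $Z/2\le\Tr Y_\lambda\le3Z/2$. The state $\tilde\rho=Y_\xi/\Tr Y_\xi$ is within $2\nrm{Y_\xi-e^H}_1/Z\le\theta$ of $\rho_y$. We prepare it in two stages, so that the sharper square root stays outside the amplitude amplification.

\medskip\noindent\emph{Stage 1: prepare $Y_1$.} A control qubit in the state $(\ket0+\ket1)/\sqrt2$ selects one of two branches.
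\begin{itemize}
\item In branch $0$, prepare a maximally entangled state and accept with probability $n/(256\beta^2\hat Z)$. This is at most $1$ because $\hat Z\ge n/2$.
\item In branch $1$, prepare $\ket W$. Apply $S$ and then $\frac14\sqrt{\tau+\beta^{-2}I}$ to $E$, and apply $F/(4\sqrt{\hat Z})$ to $\mathbb C^n$.
\end{itemize}
This costs $\bOt{\beta^2}$, by Lemmas~\ref{lem:exp} and~\ref{lem:smooth}(iii). By~\eqref{eq:square}, the accepted part has reduced state $Y_1/(512\beta^2\hat Z)$ on $\mathbb C^n$. Its trace is $\Omega(\beta^{-2})$ if $\hat Z\le2Z$. We amplify with $\bigO\beta$ calls, at total cost $\bOt{\beta^3}$, and keep all registers.

\medskip\noindent\emph{Stage 2: pass from $Y_1$ to $Y_\xi$.} In branch $0$, accept with probability $1/16$. In branch $1$, apply
\[
\tfrac14\sqrt{(\tau+\xi\beta^{-2}I)(\tau+\beta^{-2}I)^{-1}}
\]
to $E$. This costs $\bOt{\beta^2/\theta}$ by Lemma~\ref{lem:smooth}(iv). By~\eqref{eq:square} again, the accepted part has reduced state $Y_\xi/(16\Tr Y_1)$. So this stage succeeds with probability at least $1/48$, and then leaves $\tilde\rho$ on $\mathbb C^n$.
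\end{proof}

\begin{theorem}\label{thm:state}
In the quantum state model, $T_{SDP}(\eps)=\bOt{(\sqrt m+B^2\gamma^3)B\gamma^4}$. With $\gamma=6R/\eps$ this bound holds for a primal oracle.
\end{theorem}
\begin{proof}
Take $\theta=1/(4\gamma)$ in Lemma~\ref{lem:state}. Since $\beta=\bOt{B\gamma}$ and $B\ge1$, an attempt costs $\bOt{B^3\gamma^3}$. Apply Lemma~\ref{lem:guess} and Theorem~\ref{thm:main}, using~\eqref{eq:trace} with $\alpha=B$.
\end{proof}

\begin{thebibliography}{vAGGdW20}\small

\bibitem[Aar18]{Aar} S.~Aaronson. Shadow tomography of quantum states. In \emph{STOC}, 2018.

\bibitem[vAG19]{vAG} J.~van Apeldoorn and A.~Gily\'en. Improvements in quantum SDP-solving with applications. In \emph{ICALP}, 2019. Theorem numbers refer to arXiv:1804.05058 (2018).

\bibitem[vAGGdW20]{AGGW} J.~van Apeldoorn, A.~Gily\'en, S.~Gribling, and R.~de~Wolf. Quantum SDP-solvers: Better upper and lower bounds. \emph{Quantum}, 4:230, 2020. Earlier version in \emph{FOCS} 2017. arXiv:1705.01843.

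\bibitem[AHK12]{AHK} S.~Arora, E.~Hazan, and S.~Kale. The multiplicative weights update method: a meta-algorithm and applications. \emph{Theory of Computing}, 8:121--164, 2012.

\bibitem[AK16]{AK} S.~Arora and S.~Kale. A combinatorial, primal-dual approach to semidefinite programs. \emph{J.~ACM}, 63(2), 2016.

\bibitem[Awe85]{Awe} B.~Awerbuch. Complexity of network synchronization. \emph{J.~ACM}, 32(4), 1985.

\bibitem[BO21]{BO} C.~B\u{a}descu and R.~O'Donnell. Improved quantum data analysis. In \emph{STOC}, 2021.

\bibitem[BWB22]{BWB} A.~Bene Watts and J.~Bostanci. Quantum event learning and gentle random measurements. arXiv:2210.09155, 2022.

\bibitem[BBBV97]{BBBV} C.~H. Bennett, E.~Bernstein, G.~Brassard, and U.~Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM J.~Comput.}, 26(5), 1997.

\bibitem[BCK15]{BCK} D.~W. Berry, A.~M. Childs, and R.~Kothari. Hamiltonian simulation with nearly optimal dependence on all parameters. In \emph{FOCS}, 2015.

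\bibitem[BBHT98]{BBHT} M.~Boyer, G.~Brassard, P.~H{\o}yer, and A.~Tapp. Tight bounds on quantum searching. \emph{Fortschritte der Physik}, 46:493--505, 1998.

\bibitem[BDGV26]{BDGV} F.~G.~S.~L. Brand\~ao, A.~M. Dalzell, A.~Gily\'en, and F.~Vasconcelos. Solving sparse SDPs in sublinear time: A classical algorithm inspired by the quantum OR lemma. arXiv:2609.40302, 2026.

\bibitem[BKL+19]{BKL} F.~G.~S.~L. Brand\~ao, A.~Kalev, T.~Li, C.~Y.-Y. Lin, K.~M. Svore, and X.~Wu. Quantum SDP solvers: Large speed-ups, optimality, and applications to quantum learning. In \emph{ICALP}, 2019. arXiv:1710.02581.

\bibitem[BS17]{BS} F.~G.~S.~L. Brand\~ao and K.~M. Svore. Quantum speed-ups for solving semidefinite programs. In \emph{FOCS}, 2017.

\bibitem[BHMT02]{BHMT} G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp. Quantum amplitude amplification and estimation. \emph{Contemporary Mathematics}, 305:53--74, 2002.

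\bibitem[COPW26]{COPW} S.~Chen, R.~O'Donnell, A.~Pelecanos, and J.~Wright. Online shadow tomography matching the classical bounds. arXiv:2607.29686, 2026.

\bibitem[CS17]{CS} A.~N. Chowdhury and R.~D. Somma. Quantum algorithms for Gibbs sampling and hitting-time estimation. \emph{Quantum Inf. Comput.}, 17:41--64, 2017.

\bibitem[GSLW19]{GSLW} A.~Gily\'en, Y.~Su, G.~H. Low, and N.~Wiebe. Quantum singular value transformation and beyond: exponential improvements for quantum matrix arithmetics. In \emph{STOC}, 2019. arXiv:1806.01838.

\bibitem[Gro96]{Gro} L.~K. Grover. A fast quantum mechanical algorithm for database search. In \emph{STOC}, 1996.

\bibitem[HLM17]{HLM} A.~W. Harrow, C.~Y.-Y. Lin, and A.~Montanaro. Sequential measurements, disturbance and property testing. In \emph{SODA}, 2017.

\bibitem[LRS15]{LRS} J.~R. Lee, P.~Raghavendra, and D.~Steurer. Lower bounds on the size of semidefinite programming relaxations. In \emph{STOC}, 2015.

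\bibitem[LC19]{LC} G.~H. Low and I.~L. Chuang. Hamiltonian simulation by qubitization. \emph{Quantum}, 3:163, 2019. arXiv:1610.06546.

\bibitem[PW09]{PW} D.~Poulin and P.~Wocjan. Sampling from the thermal quantum Gibbs state and evaluating partition functions with a quantum computer. \emph{Phys. Rev. Lett.}, 103:220502, 2009.

\end{thebibliography}

\appendix

\section{Smooth functions of encoded matrices}\label{app}

The result we import is the smooth-function theorem of~\cite[Appendix~B]{AGGW}, with centre $1$ and radius $1$, run with the Hamiltonian simulation of~\cite{LC}. The proof in~\cite{vAG} relies on the same tool. See also~\cite{GSLW}.

\begin{theorem}[\cite{AGGW,LC}]
Let $0\preceq D\preceq I$ have an $\alpha$-encoding $U$ with $a$ ancillas, where $\alpha\ge1$. Let $f$ be $\delta$-smooth and let $0<\eps'\le1/2$. Then some matrix within $\eps'$ of $f(D)$ in operator norm has a $4$-encoding that uses at most $Q=\frac\alpha\delta\,\mathrm{polylog}\big(\frac{\alpha}{\delta\eps'}\big)$ controlled calls to $U$ and $U^\dagger$, and $\bigO{(a+1)Q}$ other gates.
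\end{theorem}

\begin{lemma}\label{lem:smooth}
The following functions are $\delta$-smooth:
\begin{enumerate}
\item[(i)] $2x-1$, for $\delta=1/2$;
\item[(ii)] $e^{-tx/\delta}$ for $0\le t\le1$, and every mixture of these functions with total weight at most $1$;
\item[(iii)] $\sqrt{x+\delta}$;
\item[(iv)] $\sqrt{(x+\delta)/(x+\delta')}$, for $\delta'>\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Expand in $v=1-x$. The sum $\sum_i|a_i|(1+\delta)^i$ equals $4$ in (i) and $e^t$ in (ii), and mixtures are covered by the triangle inequality. Next, $\sqrt{1-h}=1-\sum_{i\ge1}c_ih^i$ with $c_i\ge0$ and $\sum_ic_i=1$. So if $h(v)$ has non-negative coefficients and $h(1+\delta)=1$, the sum for $\sqrt{1-h(v)}$ is at most $2$. For (iii) take $h=v/(1+\delta)$ and multiply by $\sqrt{1+\delta}\le2$. For (iv) take $h=(\delta'-\delta)/(1+\delta'-v)$.
\end{proof}

\paragraph{Precision.} Suppose the top-left block $A'$ of a unitary with at least one ancilla is within $\eps'$ of a contraction $A$. By the polar decomposition, its first block column consists of $A'$ and $V\sqrt{I-A'^\dagger A'}$ for an isometry $V$. Replacing $A'$ by $A$ moves this column by $\bigO{\sqrt{\eps'}}$, because $\lVert\sqrt P-\sqrt Q\rVert\le\sqrt{\nrm{P-Q}}$ for $P,Q\succeq0$. The new column is again an isometry, and extends to a unitary within $\bigO{\sqrt{\eps'}}$ of the original one.

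Thus every approximate encoding is close to an exact one. We replace them one at a time, starting with the innermost, and the errors add. Choosing the precisions inverse polynomial in the total cost changes the output distribution by at most $0.1$, at polylogarithmic overhead. Together with the two failure probabilities of $0.1$ from Theorem~\ref{thm:main} and Lemma~\ref{lem:guess}, this leaves success probability at least $0.7$ in Theorems~\ref{thm:op} and~\ref{thm:state}.

\end{document}
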